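# A Brøndsted–Rockafellar Theorem inside the εk⁰-Subdifferential, and its Converse

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Y$ be a Banach space ordered by a closed, normal and reproducing cone with a quasi-interior point $k^0$, and let $\Lambda$ be a set of non-zero positive functionals. We ask whether every $\varepsilon k^0$-subgradient of a convex map into $Y$ can be approximated by operators which are still approximate subgradients and which become exact after scalarization with a member of $\Lambda$. The error is to be dominated by a small multiple of $k^0$. For convex set-valued maps on Banach spaces with lower semicontinuous scalarizations we find all pairs $(Y,\Lambda)$ for which this is true. Either it holds with the constants of the real-valued theorem, or mere density fails for a Lipschitz map. If all non-zero positive functionals are admitted, it holds exactly when $Y$ has a non-zero order direct summand $C(Q)$ with $Q$ extremally disconnected. If only strictly positive ones are admitted, it holds only for $\dim Y=1$. For Banach lattices and for finite-dimensional $Y$ the same answers are valid for single-valued maps.

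**Keywords:** *Convex operators, ε-subdifferentials, Brøndsted–Rockafellar theorem, scalarization, order completeness, order projections*

**AMS subject classification:** 46 A 40, 49 J 52, 90 C 48

## 1. Introduction

Brøndsted and Rockafellar [9] showed that an $\varepsilon$-subgradient of a lower semicontinuous convex function on a Banach space becomes an exact subgradient after a small change of the functional and of the point. For functions with values in an ordered space, a calculus of exact and approximate subgradients has been built on the Hahn–Banach–Kantorovich theorem [6, 13, 20]. The range spaces for which that extension theorem holds are known: they are the order complete ones (Bonnice and Silverman [5], To [19]). We treat the corresponding question for the theorem of Brøndsted and Rockafellar.

Let $Y$ be ordered by a cone $K$, let $k^0\in K$, and let $f:X\to Y$ be $K$-convex. Following Tammer [17], $\partial^{\le}_{\varepsilon k^0}f(x_0)$ consists of all $T\in L(X,Y)$ with

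$$T(x-x_0)\le f(x)-f(x_0)+\varepsilon k^0\qquad(x\in X).$$

Such operators cannot in general be approximated by exact subgradients. For $f(x)=(x^2,x^2)$ on $\mathbb R$ and $k^0=(1,1)$, the operator $(2\sqrt\varepsilon,-2\sqrt\varepsilon)$ is a counterexample at $x_0=0$. One therefore asks for exactness after scalarization. For a set $\Lambda$ of positive functionals, let $\partial^\Lambda f(x)$ consist of all $T$ such that $z^*T\in\partial(z^*f)(x)$ for some $z^*\in\Lambda$. The strictly positive functionals give a subdifferential of Thierfelder [18].

For this choice of $\Lambda$, and for certain lattices $Y$, Henkel [12: Theorem 2] proved a density theorem. Given $T_0\in\partial^{\le}_{\varepsilon k^0}f(x_0)$, with $f$ continuous, and given $\mu>0$, the proof there produces $x$ and $T\in\partial^\Lambda f(x)$ with

$$\|x-x_0\|\le \frac1\mu,\qquad (T-T_0)h\le\mu\varepsilon\|h\|k^0\quad(h\in X).\tag{1}$$

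Here $T_0$ is the linear part of an affine minorant of $f$, but no such property is obtained for $T$. So the approximating operators need not lie in the set which they approximate. In the real-valued case they can be kept in the $2\varepsilon$-subdifferential at $x_0$ (Borwein [7]). The full analogue of the classical theorem is thus (1) together with

$$T\in\partial^{\le}_{2\varepsilon k^0}f(x_0)\cap\partial^\Lambda f(x).\tag{2}$$

Our main result (Theorem 2) determines all $Y$ and $\Lambda$ for which (1) and (2) can always be achieved. We assume that $K$ is closed, normal and reproducing and that $k^0$ is quasi-interior, but we assume no lattice structure. We allow convex set-valued maps with lower semicontinuous scalarizations. The following are special cases.

- If all non-zero positive functionals are admitted, the theorem holds if and only if $Y$ has a non-zero order direct summand which is an order complete vector lattice with order unit.
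- A prescribed functional suffices if and only if it is the coordinate along a half-line which splits off from $K$.
- The strictly positive functionals suffice only if $\dim Y=1$. In particular, (2) cannot be added to Henkel's theorem, even for $Y=\mathbb R^2$.

The counterexamples are single-valued if $Y$ is a Banach lattice or is finite-dimensional. In the latter case they are defined on $\ell_2$. Theorem 3 gives a further single-valued characterization when $k^0\in\operatorname{int}K$ and $Y$ contains no copy of $\ell_\infty$.

The closest result on the positive side is due to Amrutam, Dey, Liu and Monika [4]. They prove the Bishop–Phelps–Bollobás theorem for operators into $C(Q)$ with $Q$ extremally disconnected. For real scalars this is essentially the case $f=\|\cdot\|k^0$ of our Theorem 1, with all functionals admitted. The random variational principle of Guo and Yang [11] is also related, but there the point is allowed to be random. Our converse cannot be seen from norm attaining operators. These are dense whenever the domain is reflexive or the range is finite-dimensional and polyhedral (Lindenstrauss [14]), whereas (1) and (2) fail on $\ell_2$ for the cone over a square.

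Section 2 collects known facts. Subsection 3.1 introduces the condition on $\Lambda$, and Subsection 3.2 proves that it is sufficient. Subsection 3.3 constructs convex maps which detect direct summands of $Y$. Subsection 3.4 contains the characterizations.

## 2. Preliminaries

Throughout, $Y\ne\{0\}$ is a real Banach space ordered by a closed, normal and reproducing cone $K$, with dual cone $K^*$. The element $k^0\in K$ is *quasi-interior*, that is, $z^*(k^0)>0$ for all $z^*\in K^*\setminus\{0\}$. We put

$$\Sigma=\{z^*\in K^*:\ z^*(k^0)=1\},$$

and $\Lambda$ always denotes a subset of $\Sigma$. An element $y$ lies in $K$ if and only if $z^*(y)\ge0$ for all $z^*\in\Sigma$. A *slice* is a set $\{z^*\in\Sigma: z^*(y)<0\}$ with $y\notin K$. Further, let

$$\|y\|_0=\inf\{\alpha>0:\ \pm y\le\alpha k^0\},\qquad Y_0=\{y\in Y:\ \|y\|_0<\infty\}.$$

**Lemma 1** (see [2: Chapter 2]). *There is a constant $C$ such that every $y\in Y$ has a majorant $w\in K$ with $\|w\|\le C\|y\|$. Positive linear maps from $Y$ into $Y$ or $\mathbb R$ are continuous. The space $(Y_0,\|\cdot\|_0)$ is complete and continuously embedded in $Y$.*

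Hence the order estimate in (1) implies a norm estimate for $T-T_0$. If $k^0\in\operatorname{int}K$, then $Y_0=Y$ and the two kinds of estimate are equivalent up to a constant.

A *state* of $Y_0$ is a positive linear functional with value 1 at $k^0$, and the extreme states are called *pure*. Let $\Omega$ be the weak\* closure of the set of pure states, and put $Z=\ell_\infty(\Omega)$.

**Lemma 2** (Kadison, Bauer, Kakutani; see [1, 15]). *Evaluation identifies $Y_0$, with its norm and order, with a closed subspace of $C(\Omega)$, and $k^0$ with the function $1$. If $\tau$ is pure and $c\ge0$, then $c\delta_\tau$ is the only positive Radon measure on $\Omega$ which agrees with $c\tau$ on $Y_0$. If $Y$ is a Banach lattice, then $Y_0=C(\Omega)$.*

A compact Hausdorff space is *Stonean* (extremally disconnected) if the closure of every open set is open. The order complete vector lattices with order unit are exactly the spaces $C(Q)$ with $Q$ Stonean [15].

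**Lemma 3** (see [13, 20]). *Let $q$ be a convex map from a real vector space into an order complete vector lattice. For every $\bar x$ there is a linear map $S$ with $S(x-\bar x)\le q(x)-q(\bar x)$ for all $x$.*

**Lemma 4** (Rosenthal [16], Grothendieck; see [10: Chapter VI]). *If $Y$ has no subspace isomorphic to $\ell_\infty$, then every bounded operator $\ell_\infty(\Gamma)\to Y$ is weakly compact and maps weakly compact sets onto norm compact sets.*

Let $X$ be a Banach space. A multifunction $F:X\rightrightarrows Y$ is *$K$-convex* if the set $\{(x,y):y\in F(x)+K\}$ is convex. Its *scalarizations* are the convex functions

$$F_{z^*}(x)=\inf\{z^*(y):y\in F(x)\}\qquad(z^*\in\Sigma),$$

where $\inf\emptyset=+\infty$. It is *Lipschitz* if its values are non-empty and, for some $L$, we have $F(x)\subset F(x')+L\|x-x'\|B_Y$ for all $x,x'$. Here $B_Y$ is the unit ball. Functions are regarded as multifunctions, the value $\infty$ corresponding to $\emptyset$.

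An operator $T\in L(X,Y)$ is a *slope* of $F$ if there is $b\in Y$ with $Tx\le y+b$ whenever $y\in F(x)$. Since $K$ is closed, every slope satisfies the following rule:

$$\text{if each }F(th),\ t>0,\text{ contains an element}\le b'+tw\text{ with fixed }b',w,\text{ then }Th\le w.\tag{3}$$

## 3. Density inside the εk⁰-subdifferential

### 3.1 Thick sets of functionals

**Definition 1.** For $F:X\rightrightarrows Y$, $y_0\in F(x_0)$ and $\varepsilon>0$ we set

$$\partial^{\le}_{\varepsilon k^0}F(x_0,y_0)=\{T\in L(X,Y):\ T(x-x_0)\le y-y_0+\varepsilon k^0\text{ whenever }y\in F(x)\},$$

$$\partial^\Lambda F(x)=\{T\in L(X,Y):\ F_{z^*}(x)\in\mathbb R\text{ and }z^*T\in\partial F_{z^*}(x)\text{ for some }z^*\in\Lambda\}.$$

**Definition 2.** An *order projection* is a linear map $\pi:Y\to Y$ with $\pi^2=\pi$ and $0\le\pi\le I$. It is *Stonean* if $\pi\neq0$ and $\pi Y$ is an order complete vector lattice with order unit $\pi k^0$. We then identify $\pi Y$ with $C(Q_\pi)$ and $\pi k^0$ with $1$. We say that $\rho$ lies *below* $\pi$ if $\rho\pi=\rho$, and that $\rho$ and $\pi$ are *disjoint* if $\rho\pi=0$. A *partition* is a maximal set of pairwise disjoint Stonean projections.

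If $\pi Y$ has any order unit, its cone has interior points, and separation shows that $\pi k^0$ is one of them. If there is no Stonean projection, the only partition is empty.

**Lemma 5.**

(a) *Order projections commute. If $\pi$ is Stonean, $\rho$ is an order projection and $\rho\pi\ne0$, then $\rho\pi$ is Stonean.*

(b) *If $\pi$ is Stonean and $\pi y\notin K$, then $\rho y\le-\delta\rho k^0$ for some $\delta>0$ and some Stonean $\rho$ below $\pi$.*

(c) *If a set of Stonean projections has a member below every Stonean projection, then it contains a partition.*

(d) *If $\pi y\ge0$ for all $\pi$ in a partition, then $\rho y\ge0$ for every Stonean $\rho$.*

**Proof.** (a) We have $0\le(I-\pi)\rho\pi\le(I-\pi)\pi=0$, and likewise $\pi\rho(I-\pi)=0$. Hence $\rho\pi=\pi\rho\pi=\pi\rho$. On $C(Q_\pi)$ the order projections are the multiplications by indicators of clopen sets, which gives the second claim.

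(b) Use a non-empty clopen subset of $Q_\pi$ on which $\pi y$ is negative.

(c) Take a maximal disjoint subset.

(d) Otherwise, by (b), we may assume $\rho y\le-\delta\rho k^0$. Some $\pi$ in the partition has $\pi\rho\neq0$. Then $0\le\pi\rho y\le-\delta\pi\rho k^0$, which is impossible. ∎

**Definition 3.** The set $\Lambda\subset\Sigma$ is *thick* if, for every sequence $(\mathcal P_n)$ of partitions, there are $z^*\in\Lambda$ and $\pi_n\in\mathcal P_n$ such that $z^*\pi_n=z^*$ for all $n$. A functional $z^*\in\Sigma$ is a *coordinate* if $z^*\pi=z^*$ for an order projection $\pi$ of rank one.

Since $k^0$ is quasi-interior, $z^*\pi=z^*$ is equivalent to $z^*(\pi k^0)=1$.

**Lemma 6.**

(a) *$\Sigma$ is thick if and only if there is a Stonean projection.*

(b) *All slices are thick if and only if for every $y\notin K$ there is a Stonean $\pi$ with $\pi y\notin K$.*

(c) *$\{z^*\}$ is thick if and only if $z^*$ is a coordinate.*

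(d) *The set of strictly positive members of $\Sigma$ is thick if and only if $\dim Y=1$.*

**Proof.** Let $\rho$ be Stonean. Given partitions $\mathcal P_n$, choose $\pi_n\in\mathcal P_n$ successively so that $\rho\pi_1\cdots\pi_n\ne0$. The corresponding clopen subsets of $Q_\rho$ have a common point. Hence the set $\{\delta_t\rho:t\in Q_\rho\}$ is thick. Together with Lemma 5(b) this proves sufficiency in (a) and (b). Necessity is immediate.

(c) A Stonean projection of rank one lies below a member of each partition, so a coordinate forms a thick set. Conversely, let $\{z^*\}$ be thick. Then $z^*=z^*\rho$ for some Stonean $\rho$, and $z^*$ is a probability measure on $Q_\rho$. Let $t$ belong to its support. If $t$ were not isolated, Lemma 5(c) would give a partition whose members satisfy $(\rho\pi k^0)(t)=0$, and hence $z^*(\pi k^0)<1$. So $t$ is isolated. Extend the corresponding projection $\pi_t$ of rank one to a partition. Since $z^*\pi_t\neq0$, thickness gives $z^*\pi_t=z^*$.

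(d) For strictly positive $z^*$, the equality $z^*\pi=z^*$ forces $\pi=I$. If $\dim Y\ge2$, some partition does not contain $I$, since either $I$ is not Stonean or $Q_I$ splits into two non-empty clopen sets. The case $\dim Y=1$ follows from (c). ∎

**Example 1.**

a) In $\ell_p$ $(1\le p\le\infty)$ the coordinate projections form a partition. So $\Lambda$ is thick if and only if it contains a coordinate.

b) In $L_\infty[0,1]$ every slice is thick, but no single functional is. The dyadic partitions show that $\Sigma\cap L_1[0,1]$ is not thick.

c) There is no Stonean projection in $L_p[0,1]$ $(1\le p<\infty)$, whose non-zero bands have no order unit. Nor is there one in $C[0,1]$, or for the cone over a square, the second-order cones in dimension $\ge3$, or the positive semidefinite matrices of order $\ge2$. Each of these cones is indecomposable and does not give an order complete lattice.

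### 3.2 The density theorem

**Theorem 1.** *Let $\Lambda$ be thick and let $X$ be a Banach space. Let $F:X\rightrightarrows Y$ be $K$-convex, with $F_{z^*}$ lower semicontinuous for all $z^*\in\Lambda$. Let $y_0\in F(x_0)$, $\varepsilon>0$, $\mu>0$ and $T_0\in\partial^{\le}_{\varepsilon k^0}F(x_0,y_0)$. Then there are $\bar x\in X$ and*

$$T\in\partial^{\le}_{2\varepsilon k^0}F(x_0,y_0)\cap\partial^\Lambda F(\bar x)$$

*such that $\|\bar x-x_0\|\le1/\mu$ and $(T-T_0)h\le\mu\varepsilon\|h\|k^0$ for all $h\in X$.*

**Proof.** We use the ordering argument of Brézis and Browder [8], shrinking a summand of $Y$ while the point moves. Assume $x_0=0$, and put $\lambda=\mu\varepsilon$ and

$$G(x)=F(x)-y_0-T_0x+\varepsilon k^0 .$$

Then $G(x)\subset K$ for all $x$, and $\varepsilon k^0\in G(0)$.

Call a triple $(\pi,x,c)$ *admissible* if $\pi$ is Stonean and $\pi y\le c\,\pi k^0$ for some $y\in G(x)$. This implies $c\ge0$. An admissible triple $(\pi',x',c')$ is a *successor* of $(\pi,x,c)$ if $\pi'$ lies below $\pi$ and

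$$c'+\lambda\|x'-x\|\le c.$$

This relation is reflexive and transitive. Call $(\pi,x,c)$ *$\delta$-minimal* if $c'\ge c-\delta$ for all its successors. Every admissible triple has a $\delta$-minimal successor, namely any successor for which $c'$ is within $\delta$ of its infimum.

Take any partition $\mathcal P_0$, and attach to each $\pi\in\mathcal P_0$ the triple $(\pi,0,\varepsilon)$. Suppose that $\mathcal P_{n-1}$ and its triples have been chosen. Consider the projections which occur in $2^{-n}$-minimal successors of these triples. One of them lies below any given Stonean $\rho$. Indeed, $\rho\pi\neq0$ for some attached triple $(\pi,x,c)$, and $(\rho\pi,x,c)$ is a successor of that triple. By Lemma 5(c) these projections contain a partition $\mathcal P_n$. Attach to each of its members one such successor.

Since $\Lambda$ is thick, there are $z^*\in\Lambda$ and $\pi_n\in\mathcal P_n$ with $z^*\pi_n=z^*$ for all $n\ge0$. Let $(\pi_n,x_n,c_n)$ be the attached triples. As $\pi_n\pi_{n-1}\ne0$, each is a successor of the preceding one. Therefore $c_n$ decreases to some $c\ge0$, the sequence $(x_n)$ converges to some $\bar x$, and

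$$c+\lambda\|\bar x-x_n\|\le c_n\qquad(n\ge0).\tag{4}$$

For $n=0$ this gives $\|\bar x\|\le1/\mu$. Moreover $G_{z^*}(x_n)\le c_n$, so lower semicontinuity yields

$$0\le G_{z^*}(\bar x)\le c.\tag{5}$$

We claim that, for $n\ge1$ and $y\in G(x)$,

$$\pi_n\bigl(y+\lambda\|x-\bar x\|k^0\bigr)\ge(c-2^{-n})\pi_nk^0.\tag{6}$$

Otherwise Lemma 5(b) gives an admissible triple $(\rho,x,c')$ with $\rho$ below $\pi_n$ and $c'+\lambda\|x-\bar x\|<c-2^{-n}$. By (4) it is a successor of $(\pi_n,x_n,c_n)$, and $c'<c_n-2^{-n}$. This contradicts $2^{-n}$-minimality.

In the order complete lattice $\pi_0Y$ define

$$q(x)=\inf\bigl\{\pi_0\bigl(y+\lambda\|x-x'\|k^0\bigr):\ x'\in X,\ y\in G(x')\bigr\}.$$

The map $q$ is convex and non-negative, and $q(x+h)-q(x)\le\lambda\|h\|k^0$. By (6) we have $q(\bar x)\ge(c-2^{-n})\pi_nk^0$ for all $n\geq1$, whence $z^*(q(\bar x))\ge c$.

Let $S$ be a subgradient of $q$ at $\bar x$, given by Lemma 3. Then $Sh\le\lambda\|h\|k^0$, so $S$ is continuous. For $y\in G(x)$ we have

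$$y\ge\pi_0y\ge q(x)\ge q(\bar x)+S(x-\bar x).\tag{7}$$

Applying $z^*$ and using (5), we obtain $z^*S\in\partial G_{z^*}(\bar x)$. Relation (7) also gives $Sx\le y+S\bar x\le y+\varepsilon k^0$. Thus $T=T_0+S$ has all the required properties. ∎

### 3.3 Test maps

For the converse we drop the bound on the point and the constant $2\varepsilon$.

**Definition 4.** The set $\Lambda$ has the *density property* for $F$ if the following holds. For all $y_0\in F(x_0)$, $\varepsilon>0$, $\lambda>0$ and $T_0\in\partial^{\le}_{\varepsilon k^0}F(x_0,y_0)$, there is a slope $T$ of $F$ which belongs to $\partial^\Lambda F(x)$ for some $x$ and satisfies $(T-T_0)h\le\lambda\|h\|k^0$ for all $h$.

**Definition 5.** A *test* is a Lipschitz $K$-convex multifunction $F$ on a Banach space, with values contained in $K$ and $F(0)\cap Y_0\neq\emptyset$. A functional $z^*\in\Sigma$ *passes $F$ at level $\lambda$* if there are a point $x$ and a slope $T$ of $F$ such that $z^*T\in\partial F_{z^*}(x)$ and $Th\le\lambda\|h\|k^0$ for all $h$.

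For a test $F$ and $y_0\in F(0)\cap Y_0$ we have $0\in\partial^{\le}_{\varepsilon k^0}F(0,y_0)$ when $\varepsilon$ is large. So if $\Lambda$ has the density property for $F$, then at every level some member of $\Lambda$ passes $F$.

Two tests can be combined into the test $F_1(x_1)+F_2(x_2)$ on the $\ell_1$-sum or $\ell_2$-sum of their domains. Restricting $T$ to the factors shows that a functional which passes the sum passes both summands at the same level. Products carry the $\ell_1$-norm unless stated otherwise.

Put $H=\ell_2$, $v=(2^{-k})_{k\ge1}$ and $Js=(2^{-k}s_k)_{k\ge1}$ for $s\in H$. The range of $J$ is dense and does not contain $v$.

**Lemma 7.** *Let $E$ be a Banach space, let $p:E\times H\to K$ be continuous and sublinear, and put $f(\xi,s)=p(\xi,v+Js)$. Every slope $T$ of $f$ satisfies $T(\xi,s)\le p(\xi,Js)$.*

*Suppose further that $z^*T\in\partial(z^*f)(\bar\xi,\bar s)$, and put $\bar\eta=v+J\bar s\ne0$. If $r:E\times H\to\mathbb R$ is continuous and $z^*T(\xi,s)\le r(\xi,Js)$ for all $(\xi,s)$, then*

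$$z^*p(\bar\xi,\bar\eta)\le r(\bar\xi,\bar\eta).$$

**Proof.** The first claim follows from (3). For the second, choose $s_m$ with $Js_m\to\bar\eta$. The subgradient inequality at $(0,\bar s-s_m)$ gives

$$z^*p(\bar\xi,\bar\eta)-z^*p(0,\bar\eta-Js_m)\le z^*T(\bar\xi,s_m)\le r(\bar\xi,Js_m).$$

Now let $m\to\infty$. ∎

The first test forces a functional which does not vanish on all Stonean summands to concentrate on one member of each partition.

**Lemma 8.** *For every sequence $(\mathcal P_n)$ of partitions there is a single-valued test with the following property. If $z^*$ passes it at a level $\lambda<1$, and $z^*(\rho k^0)>0$ for some Stonean $\rho$, then each $\mathcal P_n$ has a member $\pi$ with $z^*\pi=z^*$.*

**Proof.** Consider first one partition $\mathcal P$, which we may assume non-empty. Let $E=\ell_1(\mathcal P;H)$, and let $e_\pi\eta\in E$ have the entry $\eta$ at $\pi$ and zeros elsewhere. Put

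$$N(\xi,\eta)=\|\xi\|+\|\eta\|,\qquad N_\pi(\xi,\eta)=\|\xi-e_\pi\eta\|,$$

$$p=Nk^0-\sum_{\pi\in\mathcal P}(N-N_\pi)\,\pi k^0 .$$

The series converges in $Y_0$, because $0\le N-N_\pi\le2\|\xi_\pi\|$. The finite truncations of $p$ have the form

$$N\Bigl(k^0-\sum\pi k^0\Bigr)+\sum N_\pi\,\pi k^0.$$

Hence $p$ is sublinear, $(\inf_\pi N_\pi)k^0\le p\le Nk^0$, and $\pi p=N_\pi\,\pi k^0$. In particular, $f(\xi,s)=p(\xi,v+Js)$ is a test.

Let $z^*$ pass $f$ at level $\lambda<1$, with slope $T$ and point $(\bar\xi,\bar s)$. By Lemma 7 we have $\pm\pi T(e_\pi Js,s)\le0$. So, for $\pi\in\mathcal P$,

$$\pi T(\xi,s)=\pi T(\xi-e_\pi Js,0)\le\lambda\,\pi p(\xi,Js).$$

By Lemma 5(d) the resulting inequality also holds with $\rho$ in place of $\pi$. We may therefore apply Lemma 7 with $r=z^*p-(1-\lambda)z^*\rho p$. This gives $z^*\rho p(\bar\xi,\bar\eta)=0$.

Since $z^*(\rho k^0)>0$, it follows that $\inf_\pi N_\pi(\bar\xi,\bar\eta)=0$. The points $e_\pi\bar\eta$ have mutual distance $2\|\bar\eta\|>0$, so $\bar\xi=e_\pi\bar\eta$ for some $\pi$. Put $\alpha=z^*(k^0-\pi k^0)$. Then $z^*p(\bar\xi,\bar\eta)=2\alpha\|\bar\eta\|$. On the other hand, splitting $T$ into $\pi T$ and $(I-\pi)T$ gives

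$$z^*T(\xi,s)\le N_\pi(\xi,Js)+\alpha\bigl(\lambda\|\xi\|+\|Js\|\bigr).$$

Lemma 7 now yields $2\alpha\le(1+\lambda)\alpha$. Thus $\alpha=0$, that is, $z^*\pi=z^*$.

For a sequence of partitions, let $f_n$ be the corresponding tests. They have a common Lipschitz constant, and $f_n(0)\le k^0$. Hence $\sum_n2^{-n}f_n(2^nx_n)$ is a test on the $\ell_1$-sum of their domains. A functional which passes it passes every $f_n$ at the same level. ∎

Next we have to produce a Stonean projection. For a clopen set $Q\subset\Omega$ we regard $C(Q)$ as a subspace of $C(\Omega)$, extending functions by zero.

**Lemma 9.** *Let $M:Y\to Y$ be linear with $0\le M\le I$ and $M(Y)\subset Y_0$, and put $m=Mk^0$. Then $My=m\cdot y$ on $\Omega$ for $y\in Y_0$. Suppose that $Q\subset\Omega$ is non-empty, clopen and Stonean, that $m>0$ on $Q$, and that $C(Q)\subset Y_0$. Then there is a Stonean projection $\pi$ with $\pi k^0=1_Q$.*

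**Proof.** For a pure state $\tau$, the inequalities $0\le\tau M\le\tau$ on $Y_0$ imply $\tau M=m(\tau)\tau$. The first claim follows by continuity.

For $y\in Y$ let $\pi y$ be $(My)/m$ on $Q$ and $0$ elsewhere. Then $\pi$ is positive and acts on $Y_0$ as multiplication by $1_Q$. So it is a projection onto $C(Q)$. It remains to prove $\pi\le I$. For $y\in K$ put

$$y_n=y-(I-M)^ny=\sum_{j=0}^{n-1}(1-m)^j\,My\in Y_0 .$$

Then $0\le y_n\le y$, and hence $1_Qy_n\le y$. Since $1_Qy_n\to\pi y$ uniformly, we get $\pi y\le y$. ∎

**Lemma 10.** *There is a test such that every $z^*$ which passes it, at any level, satisfies $z^*(\pi k^0)>0$ for some Stonean $\pi$.*

**Proof.** For each $\sigma\in\Sigma$ extend $\sigma|_{Y_0}$ to a positive functional $\tilde\sigma$ on $Z=\ell_\infty(\Omega)$. For $x=(u_k,z_k)_{k\ge1}\in\ell_1(Y\times Z)$ put

$$g_\sigma(x)=\sum_k2^{-k}\bigl(1+\sigma(u_k)+\tilde\sigma(z_k)\bigr)^+,$$

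$$F(x)=\{y\in Y:\ \sigma(y)\ge g_\sigma(x)\text{ for all }\sigma\in\Sigma\}.$$

Then $F$ is $K$-convex, its values lie in $K$, and $k^0\in F(0)$. By Lemma 1 there is a constant $C'$ with the following property: for each $h$ there is $w\in K$ with $\|w\|\le C'\|h\|$ and $g_\sigma(x+h)\le g_\sigma(x)+\sigma(w)$ for all $x$ and $\sigma$. Thus $F(x)+w\subset F(x+h)$, and $F$ is a test.

Let $z^*$ pass $F$ with slope $T$, and write

$$Tx=\sum_k2^{-k}(M_ku_k+P_kz_k).$$

The order bound on $T$ shows that $M_k$ and $P_k$ take their values in $Y_0$. By (3),

$$M_ku+P_kz\le w\quad\text{whenever }w\in K\text{ and }\sigma(u)+\tilde\sigma(z)\le\sigma(w)\text{ for all }\sigma\in\Sigma.$$

Taking $w=0$, we see that $M_k$ and $P_k$ are positive and agree on $Y_0$. Taking $u=w$ and $z=0$, we get $M_k\le I$.

Suppose that $z^*(M_kk^0)=0$ for all $k$. Then the positive functionals $z^*M_k$ and $z^*P_k$ vanish. So $z^*T=0$, and $F_{z^*}$ attains its infimum. This infimum is $0$, as one sees by taking $z_1=\dots=z_n=-1$ and all other entries zero. But $F_{z^*}(x)\ge g_{z^*}(x)>0$ for every $x$, because $(u_k,z_k)\to0$. This is a contradiction.

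So fix $k$ such that $M=M_k$, $P=P_k$ and $m=Mk^0$ satisfy $z^*(m)>0$. For a pure state $\tau$, the positive functional $\tau P$ agrees with $m(\tau)\tau$ on $Y_0$. By Lemma 2 it agrees with $m(\tau)\delta_\tau$ on $C(\Omega)$. Hence

$$m\varphi=P\varphi\in Y_0\qquad(\varphi\in C(\Omega)).\tag{8}$$

Let $0<\delta<z^*(m)$, and let $U$ be an open subset of $\{m>\delta\}$. Compare $1_U$ with continuous functions from below and from above. By (8), the continuous function $P1_U$ equals $m$ on $U$ and vanishes outside $\overline U$. Therefore $\overline U=\{P1_U>0\}$ is open.

It follows that the closure $Q$ of $\{m>\delta\}$ is clopen and Stonean. By (8) we have $C(Q)\subset Y_0$. Lemma 9 gives a Stonean $\pi$ with $\pi k^0=1_Q\ge m-\delta$, and so $z^*(\pi k^0)>0$. ∎

The use of $P1_U$ to obtain extremal disconnectedness comes from the theory of projections onto $C(Q)$ (compare Amir [3]). We now construct single-valued substitutes for Lemma 10.

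**Lemma 11.** *There is a single-valued test with the following property. If $z^*$ passes it at level $\lambda$, then there are an operator $A$ on $Y_0$ and a positive operator $P:Z\to Y_0$ such that*

$$\|A-I\|_0\le\lambda,\qquad R:=A-P|_{Y_0}\ge0,\qquad z^*(Rk^0)=0 .$$

**Proof.** For $y\in Y_0$ and $z=(z_k)\in\ell_1(Z)$ put

$$g(z)=\sum_k2^{-k}(1+z_k)^+\in Z,\qquad f(y,z)=y+\|(g(z)-y)^+\|_\infty\,k^0 .$$

This map is $K$-convex and Lipschitz on $(Y_0,\|\cdot\|_0)\times\ell_1(Z)$, and $f(y,z)\ge g(z)\ge0$ on $\Omega$. So it is a test.

Let $z^*$ pass it at the point $(\bar y,\bar z)$ with the slope

$$T(y,z)=(I-A)y+\sum_k2^{-k}P_kz_k .$$

All operators here take values in $Y_0$, and $\|A-I\|_0\le\lambda$.

For $w\in Y_0$ and $\zeta\in Z$ let $h_k(w,\zeta)$ be the vector with $y=2^{-k}w$, $z_k=\zeta$ and all other entries zero. If $w\ge0$ and $w\ge\zeta$, then $f(th_k(w,\zeta))\le k^0+t2^{-k}w$ for $t>0$. By (3), $P_k\zeta\le Aw$. Hence $P_k\ge0$ and $P_k|_{Y_0}\le A$.

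Choose $k$ with $\|\bar z_k\|_\infty<\frac12$. For $|t|\le\frac12$, adding $th_k(k^0,1)$ to $(\bar y,\bar z)$ leaves $g(z)-y$ unchanged, and so adds $t2^{-k}k^0$ to $f$. Consequently $z^*Th_k(k^0,1)=2^{-k}$, which means $z^*(Ak^0-P_k1)=0$. Take $P=P_k$. ∎

**Lemma 12.** *If $Y$ is a Banach lattice, there is a single-valued test such that every $z^*$ which passes it at a level $\lambda<\frac14$ satisfies $z^*(\pi k^0)>0$ for some Stonean $\pi$.*

**Proof.** Take the sum of the test in Lemma 11 and the test $f(u)=\sum_k2^{-k}(k^0+u_k)^+$ on $\ell_1(Y)$. Let $z^*$ pass it.

Write the slope belonging to $f$ as $\sum_k2^{-k}M_ku_k$. Then $M_k(Y)\subset Y_0$. By (3) we have $M_ku\le u^+$, so $0\le M_k\le I$. As in Lemma 10, $z^*f$ does not attain its infimum. Hence $z^*(m)>0$ for some $M=M_k$ and $m=Mk^0$.

Let $A,P,R$ be as in Lemma 11, and regard $z^*$ as a probability measure on $\Omega$. It is carried by $\{Rk^0=0\}$, which is contained in $V=\{P1>\frac12\}$. So $W=V\cap\{m>\delta\}$ has positive measure for some $\delta>0$.

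Let $U\subset W$ be open. For $t\notin\overline U$ choose $\varphi\in C(\Omega)=Y_0$ with $1_U\le\varphi\le1$ and $\varphi(t)=0$. Then

$$(P1_U)(t)\le(A\varphi)(t)\le\lambda.$$

For $t\in U$, the same argument applied to $1-1_U$ gives $(P1_U)(t)\ge\frac12-\lambda$. Thus $\overline U=\{P1_U>\frac14\}$ is open. Therefore $Q=\overline W$ is clopen and Stonean, and Lemma 9 applies. ∎

**Lemma 13.** *If $\dim Y<\infty$, there is a single-valued test on $\ell_2$ such that only coordinates pass it at sufficiently small levels.*

**Proof.** Here $k^0\in\operatorname{int}K$. Let $u_1,u_2$ generate different extreme rays of $K$. Apply Lemma 7 with $E=H$ and

$$p(\xi,\eta)=\|\xi-\eta\|u_1+\|\xi+\eta\|u_2,$$

giving $H\times H$ its Hilbert norm. A slope $T$ satisfies $\pm T(Js,s)\le2\|Js\|u_2$, so $T(Js,s)\in\mathbb Ru_2$ by extremality. Similarly $T(-Js,s)\in\mathbb Ru_1$. These two families of vectors span a dense subspace. Hence $T=\varphi_1(\cdot)u_1+\varphi_2(\cdot)u_2$, where the functionals $\varphi_i$ satisfy

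$$\varphi_1(\xi,s)=\varphi_1(\xi-Js,0),\qquad\varphi_2(\xi,s)=\varphi_2(\xi+Js,0).$$

At small levels $\|\varphi_i\|\le\frac12$, and so $T(\xi,s)\le\frac12p(\xi,Js)$. If $z^*$ passes, Lemma 7 gives $z^*p(\bar\xi,\bar\eta)=0$. As $\bar\eta\ne0$, we conclude that

$$z^*(u_1)\,z^*(u_2)=0.\tag{9}$$

Let $\mathcal E$ be the set of unit generators of the extreme rays. It generates $K$ and contains a basis $\mathcal B$ of $Y$. For each $u\in\mathcal B$ which lies in the span of $\mathcal E\setminus\{u\}$, adjoin to $\mathcal B$ finitely many elements of $\mathcal E\setminus\{u\}$ whose span contains $u$. Call the resulting finite set $\mathcal S$. Take the $\ell_2$-sum of the above tests over all pairs in $\mathcal S$, or the zero function if there is no pair.

Let $z^*$ pass this sum at a small level. By (9) it is non-zero at exactly one $u\in\mathcal S$, and $u\in\mathcal B$. By the choice of $\mathcal S$, this $u$ is not in the span of $\mathcal E\setminus\{u\}$. That span therefore equals $\operatorname{span}(\mathcal B\setminus\{u\})=\ker z^*$. The projection onto $\mathbb Ru$ along it is an order projection, so $z^*$ is a coordinate. ∎

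### 3.4 The characterization

**Theorem 2.** *Let $Y$ be a non-zero Banach space ordered by a closed, normal and reproducing cone $K$ with quasi-interior point $k^0$. For $\Lambda\subset\Sigma$ the following are equivalent:*

(i) *$\Lambda$ is thick.*

(ii) *The conclusion of Theorem 1 holds for every $K$-convex multifunction on a Banach space with lower semicontinuous scalarizations.*

(iii) *$\Lambda$ has the density property for every Lipschitz $K$-convex multifunction on a Banach space.*

*If $Y$ is a Banach lattice, they are also equivalent to:*

(iv) *$\Lambda$ has the density property for every single-valued Lipschitz $K$-convex function on a Banach space.*

*If $\dim Y<\infty$, they are also equivalent to each of:*

(v) *$\Lambda$ has the density property for every Lipschitz $K$-convex function $\ell_2\to Y$.*

(vi) *$\Lambda$ contains a coordinate.*

**Proof.** Theorem 1 gives (i) ⇒ (ii). With $\mu=\lambda/\varepsilon$, condition (ii) implies (iii), (iv) and (v).

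Assume (iii), and let $(\mathcal P_n)$ be a sequence of partitions. Some $z^*\in\Lambda$ passes the sum of the tests of Lemmas 8 and 10 at level $\frac15$. By Lemma 10, $z^*(\rho k^0)>0$ for some Stonean $\rho$. By Lemma 8, each $\mathcal P_n$ has a member $\pi_n$ with $z^*\pi_n=z^*$. This proves (i).

For a Banach lattice, the same argument with Lemma 12 in place of Lemma 10 proves (iv) ⇒ (i). Finally, (v) ⇒ (vi) follows from Lemma 13, and (vi) ⇒ (i) from Lemma 6(c). ∎

Combining this with Lemma 6, we obtain the statements of the introduction.

**Corollary 1.** *Under the assumptions of Theorem 2, assertion* (ii) *holds*

(a) *for $\Lambda=\Sigma$ if and only if $Y$ has a Stonean projection;*

(b) *for $\Lambda=\{z^*\}$ if and only if $z^*$ is a coordinate;*

(c) *for the set of strictly positive members of $\Sigma$ if and only if $\dim Y=1$.*

One may also ask that the scalarizing functional can be found in any prescribed slice. For separable spaces whose cone has interior points, single-valued functions already decide this question.

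**Theorem 3.** *In addition to the assumptions of Theorem 2, suppose that $k^0\in\operatorname{int}K$ and that $Y$ has no subspace isomorphic to $\ell_\infty$. Then the following are equivalent:*

(i) *Every slice is thick.*

(ii) *Every slice has the density property for all single-valued Lipschitz $K$-convex functions on Banach spaces.*

(iii) *For some set $\Gamma$, the space $Y$ is order isomorphic to a closed subspace of $\ell_\infty(\Gamma)$ containing $c_0(\Gamma)$, with $k^0$ corresponding to $1$.*

**Proof.** Under (iii) every slice contains a coordinate, which gives (i). Theorem 1 gives (i) ⇒ (ii).

Assume (ii), and give $Y=Y_0$ the norm $\|\cdot\|_0$. Let $y\notin K$. We shall find a coordinate $\tau$ with $\tau(y)<0$. Choose $\delta>0$ with $y'=y+\delta k^0\notin K$.

*Step 1: choice of $\tau$.* Apply Lemma 11 at level $\frac12$ to the slice defined by $y'$. We obtain $\sigma_1\in\Sigma$ and operators $A_1,P_1,R_1$ with $\sigma_1(y')<0$ and $\sigma_1(R_1k^0)=0$. For $n\ge2$ the element $y'+nR_1k^0$ defines a slice, since $\sigma_1$ is negative on it. Lemma 11 at level $\frac1n$ gives $\sigma_n$ in that slice, and operators $A_n,P_n,R_n$. Thus

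$$\sigma_n(y')<0,\qquad\sigma_n(R_nk^0)=0,\qquad\|\sigma_nR_1\|=\sigma_n(R_1k^0)\le\frac{\|y'\|}{n}.$$

By Lemma 4, every $P_n$ is weakly compact, and the operator $W=P_1A_1^{-1}$ on $Y$ has a compact square. We have $\sigma_n(I-W)=\sigma_nR_1A_1^{-1}\to0$, and hence $\sigma_n-\sigma_nW^2\to0$. So a subsequence of $(\sigma_n)$ converges in norm to some $\sigma$. From now on $n$ runs through this subsequence.

The limit $\sigma$ satisfies $\sigma(y')\le0$ and belongs to the closed face

$$\Phi=\{\varphi\in\Sigma:\varphi(R_1k^0)=0\}.$$

This face is finite-dimensional, because its points are fixed by the compact operator $(W^2)^*$. Hence $\sigma$ is a finite convex combination of pure states. One of them, $\tau$, satisfies $\tau(y')\le0$ and $\tau\le\beta\sigma$ for some $\beta>0$. In particular $\tau(y)<0$. Since $0\le R_nk^0\le2k^0$, we get

$$\|\tau R_n\|\le\beta\,\sigma(R_nk^0)\le2\beta\|\sigma-\sigma_n\|\to0 .$$

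With $M_n=P_n|_Y$, this shows that $\|\tau M_n-\tau\|\to0$.

*Step 2: $\tau$ is a coordinate.* Fix a free ultrafilter on the subsequence. For $\varphi\in Y^*$ let $\Pi\varphi$ be the weak\* limit along it of the measures $\varphi P_n|_{C(\Omega)}$. It exists because $\|P_n\|\le2$. The map $\Pi$ is linear, bounded and positive, and $(\Pi\varphi)|_Y\le\varphi$ for $\varphi\ge0$. Step 1 and Lemma 2 give $\Pi\tau=\delta_\tau$.

Define $u\in Y^{**}$ by $u(\varphi)=(\Pi\varphi)(\{\tau\})$. Then

$$u(\tau)=1,\qquad0\le u(\varphi)\tau\le\varphi\quad(\varphi\in K^*).\tag{10}$$

By weak compactness, $u_n=M_n^{**}u$ belongs to $Y$. For $\varphi\in\Sigma$ put $\varphi'=\varphi-u(\varphi)\tau$. Then $\varphi'\ge0$, $\|\varphi'\|\le1$ and $u(\varphi')=0$. Therefore

$$\varphi(u_n)-u(\varphi)=u(\varphi)\,u(\tau M_n-\tau)+u(\varphi'M_n),$$

where

$$0\le u(\varphi'M_n)\le u(\varphi'A_n)=u\bigl(\varphi'(A_n-I)\bigr)\le\frac{\|u\|}{n}.$$

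So $u_n\to u$ uniformly on $\Sigma$, and consequently $u\in Y$. By (10), the map $w\mapsto\tau(w)u$ is an order projection of rank one. Thus $\tau$ is a coordinate.

*Step 3: the representation.* Let $\Gamma$ be the set of all coordinates. By Steps 1 and 2, the map $y\mapsto(\tau(y))_{\tau\in\Gamma}$ is an order isomorphism onto its range. It sends $k^0$ to $1$, so it is an isometry into $\ell_\infty(\Gamma)$. Distinct order projections of rank one commute and are therefore disjoint. Hence the range contains all unit vectors, and (iii) follows. ∎

**Remarks.** For finite-dimensional $Y$, condition (iii) of Theorem 3 says that $K$ is simplicial. Two questions are not settled here. We do not know whether condition (iv) of Theorem 2 implies thickness for every $Y$. Further, if $\operatorname{int}K=\emptyset$, our converse uses the order estimate in (1), and we make no claim about the weaker requirement that $T-T_0$ be small in norm.
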